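# Regularization Under Feedback: The Largest Average Gain over Maximum Likelihood Is of Order $N^{-3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a deterministic input, regularization can lower the mean squared error (MSE) of the maximum likelihood (ML) estimator at order $N^{-2}$ for every plant, where $N$ is the sample size. The coefficient of $N^{-2}$, called the excess MSE, has been used to design estimators that need no hyper-parameter estimation. This paper shows that feedback removes this gain. We consider a finite impulse response model of any order $n\ge2$ under a nonzero linear controller, which includes autoregressions. We prove that the largest improvement over ML that any estimator can achieve, averaged over the stabilized plants, is exactly of order $N^{-3}$. With open-loop data, an improvement of order $N^{-3/2}$ is available over the same plants. Consequently, empirical Bayes ridge regression is worse than ML on average, at order $N^{-2}$, for every such $n$. We also derive the excess MSE under feedback and show that it determines a smooth weighting function. The proofs rest on an expansion of the ML estimator that is uniform over the whole stability region.

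## I. Introduction

A standard argument for regularized system identification [5] is Stein's phenomenon [6]: when there are enough parameters, a biased estimator can be better than the ML estimator whatever the true system is. The argument treats the regressors as fixed. Many identification experiments, however, are run under feedback [7], and the regressors then depend on both the noise and the unknown plant.

The excess MSE (XMSE) of Ju, Wahlberg and Hjalmarsson [2] makes the comparison with ML quantitative. In [1], they show that for an identity Gram matrix limit, ridge regression tuned by empirical Bayes (EB) has XMSE $n(4-n)\sigma^4/\|\theta\|^2$. This is negative for all $\theta\neq0$ when $n\ge5$. They then construct Bayes and closed-form biased estimators with the same XMSE. General kernels and Gram matrices are treated in [3] by means of a profiled weighting function, and mixtures of EB and ML are designed in [4]. All these results assume deterministic regressors.

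In statistics, the link between uniform improvement and elliptic differential inequalities goes back to Brown [8], and its second-order version to [10], [11]. Integration by parts in the parameter is used for admissibility in [9] and for adaptive designs in [12]. We use both ideas. For least squares with dependent regressors, limit laws at unit roots are given in [13], inverse moment bounds for stationary processes in [14], first-order bounds without a stability margin in [15], and sharp bounds for strictly stable systems in [16]. Hansen [17] finds numerically that shrinkage helps near the unit root of a first-order autoregression. To our knowledge, the size of the best possible gain over the stability region has not been determined.

The objective of this paper is to determine it, and to find what remains of the design method of [1] under feedback. The main contributions are:

1. We linearize the ML estimator with a remainder of order $N^{-1}$ in all moments. The bound is uniform over all stabilized plants, including those arbitrarily close to multiple unit roots.
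2. We prove that the best average gain over ML is exactly of order $N^{-3}$. More generally, every smooth closed-form biased estimator of the type in [1] is within $O(N^{-3})$ of optimal for its own weighting function.
3. We derive the XMSE under feedback. We show that neither ML, nor these biased estimators, nor EB with a compact kernel family can be uniformly improved in XMSE.

Section II states the problem. Section III analyzes the ML estimator, Section IV contains the main theorem, and Section V treats the XMSE. Section VI gives an example and Section VII concludes. Proofs are in Appendix A and technical lemmas in Appendix B.

**Notation.** The Euclidean and spectral norms are denoted $\|\cdot\|$, and $\mathbf e_k$ is the $k$th unit vector. The symbol $z$ denotes both the delay operator and a complex variable. For $x\in\mathbb R^n$, we write $x(z)=\sum_{k=1}^n x_kz^k$. The unit circle is $\mathbb T$, and $\int_{\mathbb T}$ is the average over it. Gradients and divergences are with respect to $\theta$, and the divergence of a matrix is taken row by row. Positive constants $c,C,N_0$ may depend on the model order, the controller, the reference filter, the noise variance, the weighting function and the order of a moment. Unless stated otherwise, they do not depend on $\theta$, $N$ or the estimator.

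## II. Preliminaries and Problem Statement

Consider the closed loop
$$
y(t)=\theta(z)u(t)+e(t),\qquad Q(z)u(t)=R(z)v(t)-P(z)y(t),\qquad t=1,\dots,N, \tag{1}
$$
where $\theta\in\mathbb R^n$ is unknown and all signals vanish for $t\le0$. The controller is given by real polynomials $P,Q$ with $Q(0)=1$. The reference filter $R$ is real, rational and stable, and may be zero. The variables $e(t)\sim\mathcal N(0,\sigma^2)$ and $v(t)\sim\mathcal N(0,1)$ are all independent. The choice $P=-1$, $Q=1$, $R=0$ gives the autoregression of order $n$.

An estimator $\hat\theta$ is any measurable function of the data $\{y(t),v(t)\}_{t=1}^N$, which determine $u$. It may use $P,Q,R$ and $\sigma^2$. We write $\mathrm{MSE}(\hat\theta)=\mathbb E_\theta\|\hat\theta-\theta\|^2$.

The characteristic polynomial, the set of stabilized plants and the stability margin are
$$
\chi(z)=Q(z)+P(z)\theta(z),\qquad
\mathcal S=\{\theta:\chi(z)\ne0\text{ for }|z|\le1\},\qquad
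\mu(\theta)=\min_{z\in\mathbb T}|\chi(z)|.
$$
With $B=[R,\,-\sigma P]$ and $\xi=[v,\,e/\sigma]^\top$, we have $\chi u=B\xi$. The following assumption holds throughout.

**Assumption 1.** We have $n\ge2$, $P\not\equiv0$, $\mathcal S\neq\emptyset$, and $B(z)\neq0$ on $\mathbb T$.

Let $d=\max(\deg Q,\,n+\deg P)$. For $\theta\in\mathcal S$, we can write $\chi(z)=\prod_{i=1}^d(1-\lambda_iz)$ with $|\lambda_i|<1$. Since $P\not\equiv0$, the open set $\mathcal S$ is therefore bounded. It need not be convex or connected. The function $\mu$ is Lipschitz, positive on $\mathcal S$ and zero on $\partial\mathcal S$.

### A. Maximum likelihood, Bayes and regularized estimators

Write the first equation in (1) as $Y=\Phi\theta+E$ with $[\Phi]_{t,k}=u(t-k)$. As a function of $\theta$, the density $p_\theta$ of the data is proportional to $\exp(-\|Y-\Phi\theta\|^2/2\sigma^2)$. Put
$$
G=\Phi^\top\Phi,\qquad s=\Phi^\top(Y-\Phi\theta),\qquad
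\hat\theta^{\rm ML}=G^{-1}\Phi^\top Y,\qquad \Delta=\hat\theta^{\rm ML}-\theta=G^{-1}s .
$$
The limit $\Sigma$ of $G/N$ now depends on the plant:
$$
x^\top\Sigma(\theta)x=\int_{\mathbb T}\frac{|x(z)|^2\|B(z)\|^2}{|\chi(z)|^2},\qquad M(\theta)=\Sigma(\theta)^{-1}.
$$

A *weighting function* is $\pi=e^{\varphi}$ with $\varphi$ locally Lipschitz on $\mathbb R^n$. We call it *smooth* if $\varphi$ is $C^3$ with bounded second and third derivatives. Define
$$
\hat\theta^{\rm Bayes}_\pi=\frac{\int_{\mathcal S}\theta\,p_\theta\,\pi\,d\theta}{\int_{\mathcal S}p_\theta\,\pi\,d\theta},
\qquad
\hat\theta^{\rm Biased}_\pi=\hat\theta^{\rm ML}+\sigma^2G^{-1}\nabla\varphi(\hat\theta^{\rm ML}), \tag{2}
$$
the latter for smooth $\pi$. The closed-form estimators of [1] have the second form, with weighting functions that are singular at the origin. For $\pi=1$, the biased estimator is $\hat\theta^{\rm ML}$.

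Given a family $\mathcal K$ of kernel matrices, let $V=\sigma^2G^{-1}$. The EB-based regularized estimator is
$$
\hat\theta^{\rm EB}=\hat\theta^{\rm ML}-V(\hat K+V)^{-1}\hat\theta^{\rm ML}, \tag{3}
$$
where $\hat K$ is a measurable maximizer of the marginal likelihood. Equivalently, it minimizes
$$
(\hat\theta^{\rm ML})^\top(K+V)^{-1}\hat\theta^{\rm ML}+\log\det(K+V),\qquad K\in\mathcal K. \tag{4}
$$
Ridge regression corresponds to $\mathcal K=\{\eta I:\eta\ge0\}$.

### B. Problem statement

For functions $X,X'$ of $\theta$ and the data, let
$$
\langle X,X'\rangle_\pi=\int_{\mathcal S}\mathbb E_\theta(X^\top X')\,\pi\,d\theta,\qquad \|X\|_\pi^2=\langle X,X\rangle_\pi .
$$
When $\pi=1$, we use the subscript $\mathcal S$. The posterior expectation $\Pi$ is the orthogonal projection onto functions of the data, and $\Pi\theta=\hat\theta^{\rm Bayes}_\pi$. Hence every estimator satisfies
$$
\int_{\mathcal S}\big[\mathrm{MSE}(\hat\theta)-\mathrm{MSE}(\hat\theta^{\rm Bayes}_\pi)\big]\pi\,d\theta=\|\hat\theta-\hat\theta^{\rm Bayes}_\pi\|_\pi^2. \tag{5}
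$$
As in [2], let $\mathrm{XMSE}(\hat\theta)=\lim_{N\to\infty}N^2[\mathrm{MSE}(\hat\theta)-\mathrm{MSE}(\hat\theta^{\rm ML})]$. We address two problems.

1. How large is the best average gain over all estimators,
$$
\mathcal G_N=\sup_{\hat\theta}\int_{\mathcal S}\big[\mathrm{MSE}(\hat\theta^{\rm ML})-\mathrm{MSE}(\hat\theta)\big]d\theta\;?
$$
2. Which estimators match or improve the XMSE of the ML, biased and EB estimators at every stabilized plant?

## III. The ML Estimator up to the Stability Boundary

Although $\Sigma$ may blow up at $\partial\mathcal S$, its inverse is well behaved.

**Lemma 1.** On $\mathcal S$, we have $\|M\|\le C$ and $\|\partial M/\partial\theta_k\|\le C$ for all $k$. Moreover,
$$
\|M\nabla\mu\|\le C\mu\quad\text{almost everywhere on }\mathcal S. \tag{6}
$$

Inequality (6) says that the columns of $M$ become tangent to the stability boundary. A constant positive definite matrix cannot do this, and this is the source of the difference between open and closed loop.

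**Lemma 2.** For all $\epsilon>0$, the set $\{\theta\in\mathcal S:\mu(\theta)\le\epsilon\}$ has volume at most $C\epsilon$.

The next result requires no stability margin.

**Theorem 1.** For every $q\ge1$, there are $C,N_0$ such that for all $N\ge N_0$ and all $\theta\in\mathcal S$, the matrix $G$ is almost surely invertible and
$$
\mathbb E_\theta\|N\Delta-Ms\|^q\le C,\qquad
\mathbb E_\theta\|\sqrt N\Delta\|^q\le C,\qquad
\mathbb E_\theta\|\sqrt N(NG^{-1}-M)\|^q\le C. \tag{7}
$$

## IV. Bayes and Biased Estimators and the Largest Average Gain

We first show that the restriction of the Bayes integrals in (2) to $\mathcal S$ has almost no effect.

**Theorem 2.** For every weighting function $\pi=e^\varphi$, every $N\ge N_0$ and every estimator $\hat\theta$,
$$
\|\hat\theta-\hat\theta^{\rm Bayes}_\pi\|_\pi\le
\|\hat\theta-\hat\theta^{\rm ML}-\sigma^2G^{-1}\nabla\varphi(\theta)\|_\pi+CN^{-3/2}. \tag{8}
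$$
In particular, if $\pi$ is smooth, every estimator satisfies
$$
\int_{\mathcal S}\big[\mathrm{MSE}(\hat\theta^{\rm Biased}_\pi)-\mathrm{MSE}(\hat\theta)\big]\pi\,d\theta\le CN^{-3}. \tag{9}
$$

For $\pi=1$ the exponent is sharp. This solves the first problem and is the main result.

**Theorem 3.** For all $N\ge N_0$,
$$
cN^{-3}\le\mathcal G_N\le CN^{-3}, \tag{10}
$$
and the supremum is attained by $\hat\theta_1^{\rm Bayes}$. Moreover, every estimator with $D=\|\hat\theta-\hat\theta^{\rm ML}\|_{\mathcal S}<\infty$ satisfies
$$
\left|\int_{\mathcal S}\big[\mathrm{MSE}(\hat\theta)-\mathrm{MSE}(\hat\theta^{\rm ML})\big]d\theta-D^2\right|\le CDN^{-3/2}. \tag{11}
$$

Thus an estimator that is never worse than ML on $\mathcal S$ has a total gain of at most $CN^{-3}$. By (11), any modification of ML of size $D\gg N^{-3/2}$ *increases* the integrated MSE by $(1+o(1))D^2$. Regularization typically gives a modification of size $N^{-1}$.

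**Corollary 1.** If $N(\hat\theta-\hat\theta^{\rm ML})\to b(\theta)$ in probability for almost every $\theta\in\mathcal S$, then
$$
\liminf_{N\to\infty}N^2\int_{\mathcal S}\big[\mathrm{MSE}(\hat\theta)-\mathrm{MSE}(\hat\theta^{\rm ML})\big]d\theta\ge\int_{\mathcal S}\|b\|^2d\theta .
$$
For EB ridge regression, this holds with $b=-n\sigma^2M\theta/\|\theta\|^2$, so the right-hand side is positive.

The rate (10) is caused by the feedback, and is not a property of the set $\mathcal S$ alone.

**Lemma 3.** Keep the set $\mathcal S$, but let the data be $Y=\Phi\theta+E$ with deterministic $\Phi$, where $\Phi^\top\Phi/N$ has a positive definite limit. Then $\mathcal G_N\ge cN^{-3/2}$ for large $N$, with $c$ depending also on this limit.

**Remark 1.** These results do not say that regularization is useless in closed loop. It helps at some plants, and prior knowledge may indicate that the true plant is among them. The order $n$ and the controller are fixed, and the constants are not claimed to be uniform as $n\to\infty$ or $P\to0$. Gains on sets of plants that shrink with $N$ are also compatible with (10).

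## V. The XMSE under Feedback

**Theorem 4.** Let $\pi$ be smooth and $b_\pi=\sigma^2M\nabla\log\pi$. At every $\theta\in\mathcal S$,
$$
\mathrm{XMSE}(\hat\theta^{\rm Biased}_\pi)=\|b_\pi\|^2+2\sigma^2\operatorname{div}(Mb_\pi)
=\frac{4\sigma^4}{\sqrt\pi}\operatorname{div}\big(\Sigma^{-2}\nabla\sqrt\pi\big). \tag{12}
$$
For any other smooth weighting function $\pi'$,
$$
\int_{\mathcal S}\big[\mathrm{XMSE}(\hat\theta^{\rm Biased}_{\pi'})-\mathrm{XMSE}(\hat\theta^{\rm Biased}_\pi)\big]\pi\,d\theta=\int_{\mathcal S}\|b_{\pi'}-b_\pi\|^2\pi\,d\theta. \tag{13}
$$

For $\Sigma=I$, (12) reduces to the expression used in [1], where a whole family of weighting functions shares one XMSE. Under feedback, there is no such freedom among smooth weighting functions. By (13), if $\pi'$ is no worse than $\pi$ throughout $\mathcal S$, then $\pi'/\pi$ is constant on each connected component of $\mathcal S$.

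We now allow arbitrary competitors, and EB as the baseline. For a compact set $\mathcal K$ of positive definite matrices, let
$$
\pi_\star(\theta)=\max_{K\in\mathcal K}\,(\det K)^{-1/2}\exp(-\theta^\top K^{-1}\theta/2)
$$
be the profiled weighting function of [3]. The maximizer need not be unique.

**Theorem 5.** Let $\hat\theta^0$ be $\hat\theta^{\rm ML}$, or $\hat\theta^{\rm Biased}_\pi$ with $\pi$ smooth, or $\hat\theta^{\rm EB}$ with such a set $\mathcal K$. For any sequence of estimators $\hat\theta$, put
$$
X_N(\theta)=N^2\big[\mathrm{MSE}(\hat\theta)-\mathrm{MSE}(\hat\theta^0)\big].
$$
Let $\mathcal S'$ be $\mathcal S$ with finitely many points removed. Suppose that on each compact subset of $\mathcal S'$, $X_N$ is bounded above uniformly in large $N$, and that $\limsup_NX_N\le0$ almost everywhere. Then $\limsup_NX_N=0$ almost everywhere, and for every compact $\mathcal C\subset\mathcal S'$,
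$$
N^2\int_{\mathcal C}\mathbb E_\theta\|\hat\theta-\hat\theta^0\|^2d\theta\to0 .
$$
In the EB case, we also have $\|\hat\theta^{\rm EB}-\hat\theta^{\rm Bayes}_{\pi_\star}\|_{\pi_\star}=o(N^{-1})$.

This solves the second problem. A Bayes estimator with a fixed weighting function still reproduces EB to second order. Any locally regular competitor that is nowhere worse than EB must agree with it to that order.

## VI. An Example

Consider an autoregression of odd order $n\ge5$, and $\theta=\tau\mathbf e_n$ with $0<|\tau|<1$. Take $\pi(\theta)=\|\theta\|^{-n}$, smoothed in a ball of radius less than $|\tau|$ around the origin. Outside this ball, $\hat\theta^{\rm Biased}_\pi$ is the estimator of [1] with $C_1=0$. In the open-loop setting of [1], its XMSE is negative.

By the formula for the inverse autoregressive covariance matrix [22], the last column of $\sigma^2M$ has entries $-\theta_{n-k}-\theta_k\theta_n$ for $k<n$, and $1-\theta_n^2$ for $k=n$. Its divergence is $-(n+1)\theta_n$. At $\theta=\tau\mathbf e_n$, we have $\sigma^2M=(1-\tau^2)I$. Hence (12) gives
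$$
\mathrm{XMSE}(\hat\theta^{\rm Biased}_\pi)=\frac{n(4-n)(1-\tau^2)^2}{\tau^2}+4n(n+1)(1-\tau^2)
=\frac{n(1-\tau^2)(5n\tau^2-n+4)}{\tau^2}.
$$
The first term in the middle expression is the open-loop formula with $\Sigma$ frozen at its true value. The second comes from the dependence of $\Sigma$ on the plant. The estimator loses to ML whenever $\tau^2>(n-4)/(5n)$. For $n=5$, this means $|\tau|>0.2$, well inside the stability region.

## VII. Conclusion

Under linear feedback, no estimator improves the MSE of the ML estimator by more than order $N^{-3}$ on average over the stabilized plants, and this order is attained. In particular, any gain at the XMSE level is offset by losses at other stabilized plants. Choosing a weighting function therefore amounts to choosing which plants to favor. Deterministic reference signals, multivariable loops, growing model orders and the limit of $N^3\mathcal G_N$ are not treated here.

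## Appendix A

For $x\in\mathbb R^n$, let $F_x(z)=x(z)B(z)/\chi(z)=\sum_{j\ge0}F_{x,j}z^j$. For $0<\rho\le1$, define $\Sigma_\rho$ by
$$
x^\top\Sigma_\rho x'=\sum_j\rho^{2j}F_{x,j}F_{x',j}^\top,\qquad M_\rho=\Sigma_\rho^{-1}.
$$
Then $\Sigma_\rho$ increases with $\rho$, and $\Sigma_1=\Sigma$. The components of $F_x(\rho z)$ are rational, have bounded degree, and have no poles in $|z|\le1/\rho$. Lemma B.1 therefore gives a constant $C_0$ such that, for $\rho<1$,
$$
\sup_{z\in\mathbb T}\|F_x(\rho z)\|^2+\sum_jj\rho^{2j}\|F_{x,j}\|^2\le\frac{C_0}{1-\rho}\,x^\top\Sigma_\rho x. \tag{A.1}
$$
Suppose that $\mu$ is differentiable at $\theta$ and that $\mu(\theta)=|\chi(\zeta)|$ with $\zeta\in\mathbb T$. Since $\mu(\theta+tx)\le\mu(\theta)+|t||P(\zeta)x(\zeta)|$ for both signs of $t$,
$$
|x^\top\nabla\mu|\le C|x(\zeta)|. \tag{A.2}
$$

### A.1 Proof of Lemma 1

The proof runs the Levinson recursion backward in a weighted Wiener algebra, in the spirit of Baxter's theorem [18, Ch. 5]. The point is that all bounds are uniform in $\theta\in\mathcal S$.

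*Step 1: spectral factor.* Put $\Psi_\rho(z)=B(\rho z)B(\rho/z)^\top$. By Assumption 1 and continuity, there are $\rho_0\in(1/2,1)$ and $\gamma>1$ with the following property. For $\rho\in[\rho_0,1]$, the function $\Psi_\rho$ is analytic on $\gamma^{-3}\le|z|\le\gamma^3$, with $|\Psi_\rho|\le C$ and $\operatorname{Re}\Psi_\rho\ge c$ there.

Thus $\log\Psi_\rho=\sum_jl_jz^j$ with real $l_j=l_{-j}=O(\gamma^{-3|j|})$. The function $\beta=\exp(l_0/2+\sum_{j\ge1}l_jz^j)$ satisfies $|\beta|^2=\Psi_\rho$ on $\mathbb T$. Both $\beta$ and $1/\beta$ are bounded by $C$ on $|z|\le\gamma^2$.

Write $\chi_\rho(z)=\chi(\rho z)$ and $f=|\beta/\chi_\rho|^2$. Then $x^\top\Sigma_\rho x=\int_{\mathbb T}|x(\rho z)|^2f$. Since $|\chi_\rho|\le2^d$,
$$
\Sigma_\rho\succeq cI,\qquad\rho\in[\rho_0,1]. \tag{A.3}
$$
In particular, $\|M\|\le C$.

*Step 2: reflection coefficients.* Let $a_j$ minimize $\int_{\mathbb T}|a|^2f$ over real polynomials $a$ of degree at most $j$ with $a(0)=1$. Let $\varepsilon_j$ be the minimum, and write $\tilde a(z)=a(1/z)$. The Levinson–Szegő recursion [18, Sec. 1.5] states that
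$$
a_{j+1}=a_j-\alpha_jz^{j+1}\tilde a_j,\qquad \varepsilon_{j+1}=(1-\alpha_j^2)\varepsilon_j,\qquad|\alpha_j|<1 .
$$
For $r_j=a_j/\varepsilon_j$, it gives
$$
r_j=r_{j+1}+\alpha_jz^{j+1}\tilde r_{j+1}. \tag{A.4}
$$
For any polynomial $a$ with $a(0)=1$, analyticity gives
$$
\int_{\mathbb T}|a|^2f=\beta(0)^2+\int_{\mathbb T}|a\beta/\chi_\rho-\beta(0)|^2 .
$$
For $j\ge d$, take $a$ to be $\chi_\rho$ times the Taylor polynomial of $\beta(0)/\beta$ of degree $j-d$. This shows that $0\le\varepsilon_j-\beta(0)^2\le C\gamma^{-4j}$. Hence $|\alpha_j|\le C\gamma^{-2j}$ for all $j$, and $r_j\to r_\infty=\chi_\rho/(\beta(0)\beta)$ in $L^2(\mathbb T)$.

*Step 3: representation of $M_\rho$.* For a Laurent series $U$, let $\|U\|_\gamma=\sum_j|U_j|\gamma^{|j|}$. This is a Banach algebra norm, and $\|1/\beta\|_\gamma+\|\Psi_\rho\|_\gamma\le C$.

Iterating (A.4) gives $r_k=U^{(j)}r_j+W^{(j)}\tilde r_j$ for $j\ge k$, where $U^{(k)}=1$, $W^{(k)}=0$, and
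$$
U^{(j+1)}=U^{(j)}+\alpha_jz^{-j-1}W^{(j)},\qquad W^{(j+1)}=W^{(j)}+\alpha_jz^{j+1}U^{(j)} .
$$
It follows that $\|U^{(j)}\|_\gamma+\|W^{(j)}\|_\gamma\le\prod_i(1+|\alpha_i|\gamma^{i+1})\le C$, and that both sequences converge in this norm. So $r_k=U^{(\infty)}r_\infty+W^{(\infty)}\tilde r_\infty$.

The polynomials $z^{n-k}a_k$, $0\le k<n$, are orthogonal for the weight $f$ and have squared norms $\varepsilon_k$. Define $x^{(k)}\in\mathbb R^n$ by $x^{(k)}(\rho z)=z^{n-k}a_k(z)$. Then $M_\rho=\sum_kx^{(k)}x^{(k)\top}/\varepsilon_k$, and the recursion gives $\|x^{(k)}\|\le2^k\rho^{-n}$.

Let $h=M_\rho\nu$ with $\|\nu\|=1$. Then $h(\rho z)=\sum_k(x^{(k)\top}\nu)z^{n-k}r_k(z)$. Therefore, on $\mathbb T$,
$$
h(\rho z)=U_1\chi_\rho+U_2\overline{\chi_\rho},\qquad\|U_1\|_\gamma+\|U_2\|_\gamma\le C. \tag{A.5}
$$
Together with Lemma B.1(i), this gives, for $\rho\in[\rho_0,1]$,
$$
\sup_{z\in\mathbb T}\|F_{M_\rho\nu}(\rho z)\|^2+\sum_jj\rho^{2j}\|F_{M_\rho\nu,j}\|^2\le C. \tag{A.6}
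$$

*Step 4: conclusion.* Take $\rho=1$. By (A.2) and (A.5), $|\nu^\top M\nabla\mu|\le C|h(\zeta)|\le C\mu$, which is (6). Next,
$$
\nu^\top\frac{\partial M}{\partial\theta_k}\nu=-h^\top\frac{\partial\Sigma}{\partial\theta_k}h
=2\operatorname{Re}\int_{\mathbb T}\frac{|h|^2\Psi_1Pz^k}{\chi^2\bar\chi}.
$$
By (A.5), $|h|^2$ is a combination of $\chi^2$, $\chi\bar\chi$ and $\bar\chi^2$ whose coefficients are bounded in $\|\cdot\|_\gamma$. Since also $\|\bar\chi\|_\gamma\le C$, the integrand equals $U_3/\bar\chi+U_4/\chi+U_5/\chi^2$ with $\|U_i\|_\gamma\le C$.

The $j$th Taylor coefficients of $1/\chi$ and $1/\chi^2$ are bounded in modulus by that of $(1-z)^{-2d}$, and hence by $(j+1)^{2d}$. The Fourier coefficients of $U_i$ are $O(\gamma^{-|j|})$. So the integral is bounded. ∎

### A.2 Proof of Lemma 2

Since $\mathcal S$ is bounded, it suffices to treat small $\epsilon$. Since $\mathcal S\ne\emptyset$, the polynomials $P$ and $Q$ have no common zero on $\mathbb T$. Hence $\theta\in\mathcal S$, $\zeta\in\mathbb T$ and $|\chi(\zeta)|\le\epsilon$ imply $|P(\zeta)|\ge c$.

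With $\zeta=e^{i\omega}$ and $t=\cos\omega$, write
$$
\zeta^{-1}\overline{P(\zeta)}\chi(\zeta)=f_1(t,\theta)+i\sin\omega\,f_2(t,\theta).
$$
Here $f_1,f_2$ are real polynomials, and $|P(\zeta)|^2$ is a polynomial in $t$. Up to terms free of $\theta_1$ and $\theta_2$, we have $f_1=|P|^2(\theta_1+t\theta_2)$ and $f_2=|P|^2\theta_2$.

Divide $[-1,1]$ into $\lceil2/\epsilon\rceil$ equal cells with midpoints $t_j$. Suppose that $|\chi(\zeta)|\le\epsilon$ with $t$ in cell $j$. Then $|P|^2\ge c$ at $t_j$, and $|f_1(t_j,\theta)|\le C\epsilon$. Unless the cell is an end cell, we also have $|f_2(t_j,\theta)|\le C\epsilon(1-t_j^2)^{-1/2}$.

For fixed $\theta_3,\dots,\theta_n$, these conditions confine $(\theta_1,\theta_2)$ to an area of at most $C\epsilon^2(1-t_j^2)^{-1/2}$, or $C\epsilon$ for an end cell. The sum over $j$ is at most $C\epsilon$. Integrating over the remaining bounded coordinates proves the lemma. ∎

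### A.3 Proof of Theorem 1

Fix an integer $p\ge3q$, and set
$$
m=2(n+p+1),\qquad\rho=1-8C_0m/N,\qquad\Gamma=N\Sigma_\rho .
$$
Take $N$ so large that $\rho\ge\rho_0$ and $N\ge2m$. By (A.3), $\Gamma\succeq cNI$. We show that the norms of
$$
H=\Gamma^{-1/2}G\Gamma^{-1/2},\qquad H^{-1},\qquad\Gamma^{-1/2}s,\qquad J=\Gamma^{-1/2}(GM-NI) \tag{A.7}
$$
have $p$th moments bounded by $C$. We use the fact that all $L^p$ norms, $1\le p<\infty$, of a quadratic polynomial in Gaussian variables are equivalent, with constants depending only on the exponents [20, Ch. 5].

*Step 1: $H$ and $s$.* The mean $\bar G=\mathbb E_\theta G$ satisfies
$$
x^\top\bar Gx'=\sum_j(N-j)_+F_{x,j}F_{x',j}^\top .
$$
Since $\rho^{2N}\ge c$, we have $\bar G\preceq C\Gamma$. Also $\mathbb E_\theta ss^\top=\sigma^2\bar G$, because $s$ is a sum of martingale differences. The trace of $H$ and the entries of $\Gamma^{-1/2}s$ are quadratic in $\xi$. All their moments are therefore bounded.

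*Step 2: $H^{-1}$.* We use a block small-ball argument, as in [14], [15]. Let $x^\top\Gamma x=1$. Split the first $m\ell$ entries of $\Phi x$ into $m$ blocks of length $\ell=\lfloor N/m\rfloor\ge N/(2m)$.

Given the noise before a block, that block is Gaussian. The trace of its conditional covariance is
$$
\sum_j(\ell-j)_+\|F_{x,j}\|^2\ge\frac\ell2\sum_{j\le\ell/2}\rho^{2j}\|F_{x,j}\|^2
\ge\frac\ell2\Big(1-\frac{2C_0}{\ell(1-\rho)}\Big)\frac1N\ge\frac1{8m},
$$
where the second inequality uses (A.1).

A Gaussian vector $Z$ with covariance $\Lambda$ and any mean satisfies
$$
\mathbb Ee^{-t\|Z\|^2}\le\det(I+2t\Lambda)^{-1/2}\le(1+2t\operatorname{Tr}\Lambda)^{-1/2},\qquad t>0.
$$
Conditioning block by block and taking $t=1/\epsilon$ gives $\Pr(x^\top Gx\le\epsilon)\le C\epsilon^{m/2}$.

For $\epsilon<1$, take an $\epsilon$-net of the unit sphere with at most $C\epsilon^{-n}$ points. If $\lambda_{\min}(H)\le\epsilon$ and $\|H\|\le1/\epsilon$, then some net point $\nu$ has $\nu^\top H\nu\le4\epsilon$. Hence
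$$
\Pr(\lambda_{\min}(H)\le\epsilon)\le C\epsilon^{m/2-n}+\Pr(\|H\|>1/\epsilon)\le C\epsilon^{p+1}.
$$
So $G$ is almost surely invertible and $\mathbb E_\theta\|H^{-1}\|^p\le C$.

*Step 3: the variance of $J$.* Let $x^\top\Gamma x=1$ and $\|\nu\|=1$. Write $\Phi x=\mathcal T_x\xi$, where $\mathcal T_x$ is the finite block Toeplitz matrix of $F_x$. Its squared Frobenius norm is $x^\top\bar Gx\le C$. By (A.6) at radius one, $\|\mathcal T_{M\nu}\|\le C$.

Thus $\mathcal T_x^\top\mathcal T_{M\nu}$ has bounded Frobenius norm, and $x^\top GM\nu=\xi^\top\mathcal T_x^\top\mathcal T_{M\nu}\xi$ has bounded variance.

*Step 4: the mean of $J$.* Since $\Gamma M_\rho=NI$,
$$
x^\top(\bar GM-NI)\nu=x^\top(\bar G-\Gamma)M_\rho\nu+x^\top\bar G(M-M_\rho)\nu. \tag{A.8}
$$
We have $|(N-j)_+-N\rho^{2j}|\le Cj\rho^{2j}$. This is immediate for $j>N$. For $j\le N$, it follows from $N(1-\rho^{2j})\le Cj$ and $\rho^{2j}\ge c$. By Cauchy–Schwarz, (A.1) and (A.6), the first term of (A.8) is at most
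$$
C\Big(\sum_jj\rho^{2j}\|F_{x,j}\|^2\Big)^{1/2}\Big(\sum_jj\rho^{2j}\|F_{M_\rho\nu,j}\|^2\Big)^{1/2}\le C
$$
in modulus.

For $\rho\le t<1$, let a dot denote $d/dt$, so that $\dot M_t=-M_t\dot\Sigma_tM_t$. Since $\Sigma_\rho\preceq\Sigma_t$, the same estimates at radius $t$ give
$$
\|\Sigma_\rho^{1/2}\dot M_t\nu\|\le\|\Sigma_t^{-1/2}\dot\Sigma_tM_t\nu\|
=\sup_{x'^\top\Sigma_tx'=1}\frac2t\sum_jjt^{2j}F_{x',j}F_{M_t\nu,j}^\top\le\frac C{\sqrt{1-t}} .
$$
Integration over $t$ yields $\|\Sigma_\rho^{1/2}(M-M_\rho)\nu\|\le CN^{-1/2}$. Since $\bar G\preceq CN\Sigma_\rho$, the second term of (A.8) is bounded as well. The entries of $J$ are quadratic in $\xi$, so all their moments are bounded.

*Step 5: conclusion.* We have
$$
NG^{-1}-M=-J^\top H^{-1}\Gamma^{-1/2}. \tag{A.9}
$$
Moreover, $N\Delta-Ms=(NG^{-1}-M)s$ and $\Delta=\Gamma^{-1/2}H^{-1}\Gamma^{-1/2}s$. Hölder's inequality and $\Gamma\succeq cNI$ now give (7). ∎

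### A.4 Proof of Theorem 2

Let $T=\Delta+\sigma^2G^{-1}\nabla\varphi(\theta)$. We may assume that the right-hand side of (8) is finite. Then
$$
\hat\theta-\hat\theta^{\rm Bayes}_\pi=\Pi(\hat\theta-\theta)=\Pi T+\Pi\big(\hat\theta-\hat\theta^{\rm ML}-\sigma^2G^{-1}\nabla\varphi(\theta)\big).
$$
It therefore suffices to prove $\|\Pi T\|_\pi\le CN^{-3/2}$.

Let $w=\min(1,N\mu)$. For fixed data, define the matrix field
$$
A(\theta)=wG^{-1}+(1-w)M/N .
$$
It equals $G^{-1}$ away from the boundary and is tangent at the boundary. By Lemma 1, each row of $\pi p_\theta A$ satisfies the hypotheses of Lemma B.2, with constants that may depend on the data and $N$. Since $\nabla\log p_\theta=s/\sigma^2$, we obtain the exact identity
$$
\Pi T'=0,\qquad T'=A(s+\sigma^2\nabla\varphi)+\sigma^2\operatorname{div}A. \tag{A.10}
$$
A direct calculation gives
$$
N(T-T')=(NG^{-1}-M)\big[(1-w)(s+\sigma^2\nabla\varphi)-\sigma^2\nabla w\big]-\sigma^2(1-w)\operatorname{div}M. \tag{A.11}
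$$
This vanishes when $\mu>1/N$.

Take $\rho$ and $\Gamma$ from Section A.3 with $p=6$. We claim that $\|\Gamma^{-1/2}\nabla w\|\le C$ almost everywhere on $\{\mu\le1/N\}$. Let $x^\top\Gamma x=1$, and let $\zeta$ be as in (A.2). Then:

- $|\chi(\rho\zeta)|\le\mu+C(1-\rho)\le C/N$;
- $\|F_x(\rho\zeta)\|\le C$ by (A.1);
- $\|B(\rho\zeta)\|\ge c$.

Hence $|x(\rho\zeta)|\le C/N$. Since $\|x\|\le C$, also $|x(\zeta)|\le C/N$. By (A.2), $|x^\top\nabla w|\le C$, which proves the claim.

By (A.9), the moment bounds for (A.7), and Lemma 1, the right-hand side of (A.11) has a bounded second moment. Lemma 2 then gives
$$
\|\Pi T\|_\pi^2\le\|T-T'\|_\pi^2\le CN^{-2}\operatorname{Vol}\{\theta\in\mathcal S:\mu\le1/N\}\le CN^{-3}.
$$
This proves (8).

For smooth $\pi$, the gradient $\nabla\varphi$ is Lipschitz, so (7) gives
$$
\|\hat\theta^{\rm Biased}_\pi-\hat\theta^{\rm ML}-\sigma^2G^{-1}\nabla\varphi(\theta)\|_\pi\le CN^{-3/2}. \tag{A.12}
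$$
Now (9) follows from (8) and (5). ∎

### A.5 Proof of Theorem 3

By (5), $\mathcal G_N=\|\hat\theta^{\rm ML}-\hat\theta_1^{\rm Bayes}\|_{\mathcal S}^2=\|\Pi\Delta\|_{\mathcal S}^2$, and the supremum is attained by $\hat\theta_1^{\rm Bayes}$. The upper bound in (10) is (9) with $\pi=1$. The integral in (11) equals $D^2+2\langle\hat\theta-\hat\theta^{\rm ML},\Pi\Delta\rangle_{\mathcal S}$, which proves (11).

For the lower bound, every nonzero square-integrable function $h$ of the data satisfies
$$
\mathcal G_N\ge\langle h,\Delta\rangle_{\mathcal S}^2/\|h\|_{\mathcal S}^2. \tag{A.13}
$$

*Step 1: avoiding multiple unit roots.* Let $\mathcal Z\subset\mathbb R^n$ be the closed set on which $\chi$ has a multiple zero on $\mathbb T$. Both $\mathcal S$ and $\mathcal Z$ are semialgebraic, and we use standard properties of such sets [21, Ch. 2].

Fix $\theta_3,\dots,\theta_n$. At a zero $\zeta\in\mathbb T$ of $\chi$, we have $P(\zeta)\ne0$. Write $\chi/(zP)=\theta_1+\theta_2z+f(z)$, where the rational function $f$ does not depend on $\theta_1,\theta_2$. A multiple zero at $1$, or at $-1$, determines $(\theta_1,\theta_2)$.

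For nonreal $\zeta=e^{i\omega}$, the equation $\theta_1+\theta_2\zeta+f(\zeta)=0$ defines smooth real functions $\theta_1(\omega),\theta_2(\omega)$. They satisfy
$$
\theta_1'+\theta_2'\zeta+i\zeta\big(\theta_2+f'(\zeta)\big)=0 .
$$
At a multiple zero the last term vanishes, so $\theta_1'=\theta_2'=0$. By Sard's theorem, both coordinate projections of this slice of $\mathcal Z$ have measure zero. Being semialgebraic, they are finite. Thus $\dim\mathcal Z\le n-2$, and $\mathbb R^n\setminus\mathcal Z$ is connected.

The indicator of $\mathcal S$ is not almost everywhere constant on $\mathbb R^n\setminus\mathcal Z$, so its distributional gradient there is nonzero. Hence there are $\psi\in C_c^\infty(\mathbb R^n\setminus\mathcal Z)$ and $k$ with $\int_{\mathcal S}\partial_k\psi\,d\theta\ne0$. Take
$$
h=\psi(\hat\theta^{\rm ML})\,G\mathbf e_k,\qquad\psi_N(\theta)=\mathbb E_\theta\psi(\hat\theta^{\rm ML}).
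$$

*Step 2: the numerator.* The function $\psi_N$ is smooth on $\mathbb R^n$, and
$$
\langle h,\Delta\rangle_{\mathcal S}=\int_{\mathcal S}\mathbb E_\theta\big[\psi(\hat\theta^{\rm ML})s_k\big]d\theta=\sigma^2\int_{\mathcal S}\partial_k\psi_N\,d\theta .
$$
Lines parallel to $\mathbf e_k$ meet the semialgebraic set $\mathcal S$ in a uniformly bounded number of intervals. Therefore
$$
\Big|\int_{\mathcal S}\partial_k(\psi_N-\psi)\,d\theta\Big|\le C\sup_{\partial\mathcal S}|\psi_N-\psi|. \tag{A.14}
$$
By (7), $|\psi_N-\psi|\le CN^{-1/2}$ on $\mathcal S$, and by continuity on $\partial\mathcal S$. Thus $|\langle h,\Delta\rangle_{\mathcal S}|\ge c$ for large $N$.

*Step 3: the denominator.* Let $\mathcal C$ be a compact neighborhood of $\operatorname{supp}\psi$ that is disjoint from $\mathcal Z$. Fix $\rho$ and $\Gamma$ as in Section A.4. By Step 1 of Section A.3,
$$
(\mathbb E_\theta\|G\|^4)^{1/4}\le C\|\Gamma\|\le CN\int_{\mathbb T}|\chi(\rho z)|^{-2}. \tag{A.15}
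$$
This is always at most $CN^{2d+1}$. For $\theta\in\mathcal S\setminus\mathcal C$, the event $h\ne0$ requires $\|\Delta\|\ge c$. Cauchy–Schwarz and (7) with $q=16d+8$ then give $\mathbb E_\theta\|h\|^2\le C$.

On the compact set $\overline{\mathcal S}\cap\mathcal C$, all zeros of $\chi$ on $\mathbb T$ are simple. By compactness, there is $c>0$ such that for large $N$ and each $z\in\mathbb T$, at most one factor $|1-\lambda_i\rho z|$ is less than $c$. For $\theta\in\mathcal S\cap\mathcal C$, it follows that
$$
\int_{\mathbb T}|\chi(\rho z)|^{-2}\le C\sum_i\frac1{1-\rho^2|\lambda_i|^2}\le\frac C{\mu+1/N},
$$
because $\mu\le2^{d-1}(1-|\lambda_i|)$ for each $i$. Lemma 2 gives $\int_{\mathcal S}(\mu+1/N)^{-2}d\theta\le CN$. With (A.15), we obtain $\|h\|_{\mathcal S}^2\le CN^3$. The lower bound in (10) follows from (A.13). ∎

### A.6 Proof of Corollary 1

Fatou's lemma gives $\liminf_NN^2D^2\ge\int_{\mathcal S}\|b\|^2d\theta$, so the first claim follows from (11). If $D=\infty$, the integrated MSE is infinite.

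For ridge regression, fix $\theta\in\mathcal S\setminus\{0\}$. By (7), $\hat\theta^{\rm ML}\to\theta$ and $NV\to\sigma^2M\succ0$ in probability. Hence (4) converges to $\|\theta\|^2/\eta+n\log\eta$, locally uniformly in $\eta>0$.

With probability tending to one, (4) is also at least $\|\hat\theta^{\rm ML}\|^2/\eta'+n\log\eta'-C_\theta$ for all $\eta\ge0$, where $\eta'=\eta+\|V\|$. This excludes minimizers that tend to $0$ or $\infty$. So $\hat\eta\to\|\theta\|^2/n$ in probability, and (3) gives the stated $b$. ∎

### A.7 Proof of Lemma 3

Inequality (A.13) still holds. In Section A.5, replace $\psi(\hat\theta^{\rm ML})$ by $\psi(\hat\theta^{\rm ML})\mathbf 1\{\mu(\hat\theta^{\rm ML})\le a/\sqrt N\}$ in both $h$ and $\psi_N$.

On $\partial\mathcal S$ we have $\mu=0$, so Chebyshev's inequality gives $|\psi_N-\psi|\le C(a^{-2}+N^{-1/2})$ there. By (A.14), $|\langle h,\Delta\rangle_{\mathcal S}|\ge c$ for a large fixed $a$ and all large $N$.

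The law of $\Delta$ does not depend on $\theta$. Hence Lemma 2 gives
$$
\|h\|_{\mathcal S}^2\le CN^2\,\mathbb E\operatorname{Vol}\{\theta\in\mathcal S:\mu\le a/\sqrt N+C\|\Delta\|\}\le CN^{3/2},
$$
and (A.13) proves the lemma. ∎

### A.8 Proof of Theorem 4

Fix $\theta\in\mathcal S$, and allow constants to depend on it. With $g=\nabla\log\pi$ and $\hat\Sigma=G/N$,
$$
N^2\big[\mathrm{MSE}(\hat\theta_\pi^{\rm Biased})-\mathrm{MSE}(\hat\theta^{\rm ML})\big]
=\sigma^4\mathbb E_\theta\|\hat\Sigma^{-1}g(\hat\theta^{\rm ML})\|^2+2\sigma^2\mathbb E_\theta\big[s^\top\hat\Sigma^{-2}g(\hat\theta^{\rm ML})\big].
$$
The first term tends to $\|b_\pi\|^2$ by (7).

By Section A.3, in every fixed $L^q$, both $\Delta$ and $\Xi=\hat\Sigma-\Sigma$ are $O(N^{-1/2})$, while $\hat\Sigma^{-1}=O(1)$ and $s=O(N^{1/2})$. We have
$$
\hat\Sigma^{-1}=M-M\Xi M+\hat\Sigma^{-1}\Xi M\Xi M,\qquad
g(\hat\theta^{\rm ML})=g(\theta)+g'(\theta)\Delta+O(\|\Delta\|^2).
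$$
Hence $\hat\Sigma^{-2}g(\hat\theta^{\rm ML})=M^2g(\theta)+\mathcal L(\Xi,\Delta)+O(N^{-1})$ in $L^2$, where $\mathcal L$ is the differential of $(\Sigma,\theta)\mapsto\Sigma^{-2}g(\theta)$. The remainder contributes $O(N^{-1/2})$ to the expectation.

For the other terms, $\mathbb E_\theta s=0$, and (7) gives $\mathbb E_\theta(s_k\Delta)\to\sigma^2\mathbf e_k$. Since $s/\sigma^2$ is the score,
$$
\mathbb E_\theta(s_k\Xi)=\sigma^2\partial_k\bar G/N\to\sigma^2\partial_k\Sigma .
$$
The limit holds because $F_{x,j}$ and its $\theta$-derivatives decay exponentially in $j$. The second term therefore tends to
$$
2\sigma^4\sum_k[\mathcal L(\partial_k\Sigma,\mathbf e_k)]_k=2\sigma^4\operatorname{div}(M^2g).
$$
This proves the first expression in (12). The second follows from $g=2\nabla\sqrt\pi/\sqrt\pi$.

By (12), the two integrands in (13) differ by $2\sigma^2\operatorname{div}\big(\pi M(b_{\pi'}-b_\pi)\big)$. Its integral over $\mathcal S$ is zero by Lemmas 1 and B.2. ∎

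### A.9 Proof of Theorem 5

Let $\pi=e^\varphi$ be $1$, the given smooth weighting function, or $\pi_\star$, respectively. We first show that
$$
\|\hat\theta^0-\hat\theta^{\rm ML}-\sigma^2G^{-1}\nabla\varphi(\theta)\|_\pi=o(N^{-1}). \tag{A.16}
$$
In the first two cases, this follows from (A.12).

In the EB case, $\varphi$ is locally Lipschitz and hence differentiable almost everywhere. At a point of differentiability, the logarithm of each maximizing Gaussian function touches $\varphi$ from below. So every maximizer $K$ satisfies $\nabla\varphi(\theta)=-K^{-1}\theta$.

As $(\hat\theta^{\rm ML},V)\to(\theta,0)$, the criterion (4) converges uniformly on $\mathcal K$, so every limit point of $\hat K$ is such a maximizer. Thus
$$
NV\big[(\hat K+V)^{-1}\hat\theta^{\rm ML}+\nabla\varphi(\theta)\big]\to0
$$
in probability. Its fourth moment is bounded uniformly in $\theta$ and $N$ by (7). This proves (A.16). Together with (8), it also proves the last assertion of the theorem.

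We now use a cutoff argument of the type in [9]. Let $\kappa$ be Lipschitz with compact support in $\mathcal S'$ and $0\le\kappa\le1$. Put $h=\hat\theta-\hat\theta^0$ and $t_N=N\|\kappa h\|_\pi$, which is finite for large $N$ by the bound on $X_N$.

Identity (A.10) also holds for $A=\kappa^2G^{-1}$, and gives $\Pi(\kappa^2T+2\sigma^2\kappa G^{-1}\nabla\kappa)=0$. By (A.16), $\|\hat\theta^0-\theta-T\|_\pi=o(N^{-1})$. Hence
$$
\int_{\mathcal S}\kappa^2X_N\pi\,d\theta=t_N^2+2N^2\langle\kappa h,\kappa(\hat\theta^0-\theta)\rangle_\pi\ge t_N^2-2t_N(\delta+o(1)),
$$
where $\delta=2\sigma^2\|M\nabla\kappa\|_\pi$ and we used (7). The reverse Fatou lemma gives
$$
0\ge\int_{\mathcal S}\kappa^2\big(\limsup_NX_N\big)\pi\,d\theta\ge-\delta^2,\qquad\limsup_Nt_N\le2\delta .
$$

It remains to make $\delta$ arbitrarily small while keeping $\kappa=1$ on a given compact subset of $\mathcal S'$. For the cutoff $\kappa_\epsilon$ in Lemma B.2, (6) and Lemma 2 give $\|M\nabla\kappa_\epsilon\|_\pi^2\le C\epsilon$.

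Around each removed point, multiply by a function that rises from $0$ at distance $\epsilon^2$ to $1$ at distance $\epsilon$, linearly in the logarithm of the distance. Its Dirichlet energy tends to zero because $n\ge2$. Since $M$ is bounded, $\delta\to0$ as $\epsilon\to0$. ∎

## Appendix B

**Lemma B.1.** Let $f=\sum_jf_jz^j$ be a ratio of polynomials of degree at most $L$, whose denominator has no zero in $|z|\le1$. Then:

(i) $\sum_jj|f_j|^2\le L\sup_{\mathbb T}|f|^2$.

(ii) If the denominator has no zero in $|z|<1/\rho$, where $\rho<1$, then
$$
\sup_{\mathbb T}|f|^2\le\frac{2(L+1)}{1-\rho}\sum_j|f_j|^2 .
$$

*Proof.* Both facts are classical. The sum in (i) is the area of the image of the unit disc, counted with multiplicity, divided by the area of the unit disc. The image lies in a disc of radius $\sup_{\mathbb T}|f|$, and a nonconstant $f$ takes each value at most $L$ times.

For (ii), expand $f$ in the $L+1$ orthonormal Takenaka–Malmquist functions [19]. Their parameters $\lambda$ are the reciprocal zeros of the denominator, padded with zeros, so $|\lambda|\le\rho$. Each function has squared modulus at most $(1+|\lambda|)/(1-|\lambda|)\le2/(1-\rho)$ on $\mathbb T$. Cauchy–Schwarz gives the bound. ∎

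**Lemma B.2.** Let $f:\mathcal S\to\mathbb R^n$ be locally Lipschitz. If $\operatorname{div}f$ and $f^\top\nabla\mu/\mu$ are essentially bounded, then $\int_{\mathcal S}\operatorname{div}f\,d\theta=0$.

*Proof.* On $\mathcal S$, the function $\kappa_\epsilon=\min(1,(\mu/\epsilon-1)_+)$ is Lipschitz and has compact support. Therefore
$$
\int_{\mathcal S}\kappa_\epsilon\operatorname{div}f\,d\theta=-\int_{\mathcal S}f^\top\nabla\kappa_\epsilon\,d\theta .
$$
The last integrand is bounded uniformly in $\epsilon$ and vanishes where $\mu>2\epsilon$. Let $\epsilon\to0$ and apply dominated convergence. ∎
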